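# Peano's Theorem Holds in a Real F-Space If and Only If Its Dual Is Finite-Dimensional, with an Application to Minimal Time Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real F-space, that is, a complete metrizable topological vector space which need not be locally convex. We prove that Peano's existence theorem holds in $X$ if and only if the dual $X^*$ is finite-dimensional. Thus the theorem, which fails in every infinite-dimensional Fréchet space, is true in $L_p[0,1]$ for $0\le p<1$. When $X^*$ is finite-dimensional, local existence extends to lower semicontinuous differential inclusions with nonempty closed convex values. When $X^*=\{0\}$, every continuous curve on a compact interval, with graph in the open domain of such an inclusion, is a uniform limit of solutions with the same endpoints. When $X^*$ is infinite-dimensional, some continuous autonomous equation has no solution on any interval. The last section applies these results to control systems in spaces with $\dim X^*=d<\infty$. Under Lipschitz and growth conditions on the finite-dimensional part of the dynamics, the minimal time to an open target equals that of an explicit control system in $\mathbb R^d$.

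## 1. Introduction

Let $E$ and $X$ be Hausdorff topological vector spaces, $M:E\rightrightarrows X$ a moving target, and $\Omega\subset X$ a bounded set of velocities. Bounkhel [1] developed the convex subdifferential theory of the minimal time function
$$
\mathcal T_{M,\Omega}(x,y):=\inf\{t\ge0: M(x)\cap(y+t\Omega)\neq\emptyset\}.\tag{1}
$$
In [1, formula (3)], this number is interpreted as the least time in which a solution of $\dot y\in\Omega$ can travel from $y$ to $M(x)$. If $X$ is locally convex and $\Omega$ is closed and convex, the mean value theorem justifies this interpretation. Without local convexity it can fail: as Rolewicz observed [2], the nonconstant curve $t\mapsto\mathbf 1_{[0,t]}$ has zero derivative in $L_p[0,1]$, $0\le p<1$.

Two questions therefore precede any theory of time-optimal control in such spaces. Do the systems
$$
\dot y(t)=f(t,y(t)),\qquad \dot y(t)\in G(t,y(t))\tag{2}
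$$
have solutions? If they do, where can the solutions go? The usual passage to an integral equation is unavailable, because continuous curves need not be Riemann integrable [2].

Our main result, Theorem 10, states that **Peano's theorem holds in a real F-space $X$ if and only if $\dim X^*<\infty$.** More precisely, there are three cases.

1. If $X^*=\{0\}$, as for $L_p[0,1]$ with $0\le p<1$, then for every continuous $f:\mathbb R\times X\to X$ the solutions of (2) are dense in $C([t_0,t_1],X)$, and both endpoints can be prescribed. The same holds for lower semicontinuous $G$ with nonempty closed convex values.
2. If $0<\dim X^*=d<\infty$, all these initial value problems are still locally solvable. The space splits as $\mathbb R^d\times N$, and the $N$-component of the state behaves like a free control.
3. If $\dim X^*=\infty$, as for $\ell_p$ and the Hardy spaces $H^p$, there is a continuous $f:X\to X$ such that $\dot y=f(y)$ has no solution at all.

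The earlier work on this question concerns locally convex spaces. After Dieudonné's example in $c_0$ [3], Godunov [4] disproved Peano's theorem in all infinite-dimensional Banach spaces. The work of Astala [5], Lobanov [6], and Shkarin [7] extended this to Fréchet spaces. Equations with no solution on any interval were constructed in Hilbert space by Godunov [8], in a larger class of Banach spaces by Shkarin [9], and in Banach spaces with an infinite-dimensional separable quotient by Hájek and Johanis [10]. Peano's theorem does hold in certain nonmetrizable locally convex spaces [5, 11]. To the best of our knowledge, no infinite-dimensional F-space was known to satisfy it.

The results closest to our existence theorem are due to Kalton. He proved that any two points of an F-space with trivial dual are joined by a curve with zero derivative [12]. Answering a question of Popov [13], he then showed that continuous curves in a quasi-Banach space with trivial dual have primitives [14]. These are the cases $f=0$ and $f=f(t)$ of (2). Our Lemmas 3 and 4 are variants of the constructions in those papers. We combine them with an iteration in the style of convex integration [15] and with approximate selections in the style of Michael [16]. The new step is the construction of an invariant graph over $\mathbb R^{1+d}$, which reduces the problem to the classical Peano theorem.

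Section 2 fixes the notation. Section 3 treats spaces with finite-dimensional dual. Section 4 treats the remaining spaces and completes the characterization. Section 5 returns to minimal time functions.

## 2. Notations and Preliminaries

All spaces are real. The topology of an F-space $X$ is given by a complete F-norm $\|\cdot\|$ (see [2, 17]). It vanishes only at $0$ and satisfies
$$
\|x+y\|\le\|x\|+\|y\|,\qquad \|\lambda x\|\le\|x\|\quad(|\lambda|\le1).\tag{3}
$$
It need not be homogeneous, and the balls $B_r:=\{x:\|x\|\le r\}$ need not be convex. By (3), a convex combination of $m$ points of $B_r$ lies in $B_{mr}$. Finite-dimensional subspaces carry their usual topology, and all integrals below are taken in such subspaces.

A *solution* of (2) is a curve on a nondegenerate interval which is differentiable in the topology of $X$ and satisfies (2) at every point. Derivatives at endpoints are one-sided. Our nonexistence theorem uses this notion. The solutions that we construct have the following stronger regularity, used for curves in [14].

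A *box* is a set $Q=[t_0,t_1]\times A\subset\mathbb R^{1+d}$, where $t_0<t_1$ and $A$ is a product of $d\ge0$ nondegenerate compact intervals. We write its points as $p=(p_0,\dots,p_d)=(t,a)$ and the unit vectors as $\mathbf e_0,\dots,\mathbf e_d$. We put
$$
\Sigma:=\{t_0,t_1\}\times A,\qquad m:=2^{d+1}.
$$
A continuous map $\zeta:Q\to X$ belongs to $C^1(Q,X)$ if each difference quotient
$$
\Delta_i\zeta(p,s):=s^{-1}[\zeta(p+s\mathbf e_i)-\zeta(p)],\qquad 0\le i\le d,
$$
extends continuously to the compact set $\{(p,s):p\in Q,\ p+s\mathbf e_i\in Q\}$. We then set
$$
\partial_i\zeta(p):=\Delta_i\zeta(p,0),\qquad [\zeta]:=\max_i\|\Delta_i\zeta\|_\infty,
$$
where $\|\cdot\|_\infty$ is the supremum of the F-norm. For curves we omit the index of $\Delta$. Continuously differentiable maps into finite-dimensional subspaces belong to $C^1(Q,X)$.

**Lemma 1.** *Let $X$ be an F-space and $Q$ a box.*

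1. *If $\zeta_k\in C^1(Q,X)$ and $\sum_k(\|\zeta_{k+1}-\zeta_k\|_\infty+[\zeta_{k+1}-\zeta_k])<\infty$, then $\zeta_k$ converges uniformly to some $\zeta\in C^1(Q,X)$, and $\partial_i\zeta_k\to\partial_i\zeta$ uniformly.*
2. *If $\zeta\in C^1(Q,X)$ and $p:I\to Q$ is continuously differentiable on a compact interval $I$, then $\zeta\circ p\in C^1(I,X)$, with derivative $\sum_i\dot p_i\,\partial_i\zeta(p)$.*

*Proof.* (1) By completeness, $\zeta_k$ and $\Delta_i\zeta_k$ converge uniformly to continuous maps. For $s\ne0$, the second limit is the difference quotient of the first.

(2) Put $p^i(s,t):=(p_0(t),\dots,p_{i-1}(t),p_i(s),\dots,p_d(s))\in Q$. For $s\neq t$,
$$
\frac{\zeta(p(t))-\zeta(p(s))}{t-s}=\sum_{i=0}^d\frac{p_i(t)-p_i(s)}{t-s}\,\Delta_i\zeta\big(p^i(s,t),p_i(t)-p_i(s)\big).
$$
The right side extends continuously to $s=t$, with the stated value. $\square$

For each $\delta>0$, a box has a *grid partition of mesh $\delta$*. This is a family of continuously differentiable functions $\lambda_q:Q\to[0,1]$, indexed by finitely many points $q\in Q$, such that:

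- $\sum_q\lambda_q=1$, and at most $m$ terms are nonzero at any point;
- if $\lambda_q(p)\ne0$, then $|p-q|<\delta$;
- if $\lambda_q(p)\neq0$ and $p\in\Sigma$, then $q_0=p_0$.

To obtain one, take products of smooth one-dimensional hat functions on fine grids containing the endpoints.

A set-valued mapping $G:D\rightrightarrows X$ with nonempty values is *lower semicontinuous* (l.s.c.) if $\{\xi:G(\xi)\cap O\ne\emptyset\}$ is open in $D$ for every open $O\subset X$. In that case, the function $(\xi,v)\mapsto\operatorname{dist}(v,G(\xi))$ is finite and upper semicontinuous on $D\times X$.

**Lemma 2.** *If $X$ is an F-space with $\dim X^*=d<\infty$, then $X$ is isomorphic to $\mathbb R^d\times N$, where $N$ is an F-space with $N^*=\{0\}$. In an F-space with trivial dual, the convex hull of every ball $B_r$, $r>0$, is the whole space.*

*Proof.* Let $N$ be the common kernel of a basis of $X^*$. It is closed and has codimension $d$, so it is the range of a continuous projection. A functional in $N^*$ extends to $X$ through this projection, and therefore vanishes on $N$.

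For the second assertion, the gauge of $\operatorname{co}B_r$ is a continuous seminorm. If it were nonzero, the Hahn–Banach theorem would give a nonzero continuous linear functional. $\square$

We give $\mathbb R^d\times N$ the F-norm $\|(a,z)\|:=|a|+\|z\|$.

## 3. Spaces with Finite-Dimensional Dual

Throughout this section, $N$ is an F-space with $N^*=\{0\}$. We first construct periodic curves whose velocity is almost constant. It is essential to bound their difference quotients at every scale, since a bound on the derivative does not imply such a bound in $N$.

**Lemma 3.** *Let $x\in N$ and $\varepsilon>0$. There is a $1$-periodic continuously differentiable curve $\gamma$, with values in a finite-dimensional subspace of $N$, such that $\gamma(0)=0$ and*
$$
\|\dot\gamma(t)-x\|\le\varepsilon,\qquad \|\Delta\gamma(t,s)\|\le\|x\|+\varepsilon\qquad(s,t\in\mathbb R).\tag{4}
$$
*For $x=0$ one can take $\gamma=0$.*

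*Proof.* By Lemma 2, we can write $x=\sum_{i=1}^n\mu_ix_i$ with $\mu_i>0$, $\sum\mu_i=1$, and $\|x_i\|\le\varepsilon/3$. Choose $\eta\in(0,1/2)$ so small that
$$
\sum_i|r_i|\le16(n+1)\eta\quad\Longrightarrow\quad\Big\|\sum_ir_ix_i\Big\|\le\varepsilon/3.\tag{5}
$$
Choose an integer $\ell$ with $\theta:=1-(1-\eta)^\ell>1/2$.

The *cells* of generation $0$ are the intervals $[l,l+1]$, $l\in\mathbb Z$. From each cell $J$ of generation $j<\ell$, remove $n$ open intervals, called *gaps*, the $i$th of which has length $\eta\mu_i|J|$. Place them so that the remainder consists of $n+1$ closed intervals of length $(1-\eta)|J|/(n+1)$. These intervals are the *children* of $J$ and are cells of generation $j+1$. We call $J$ the *parent* of its $n$ gaps. The gaps in $[0,1]$ have total length $\theta$.

Take a continuous $\beta:[0,1]\to[0,2]$ with $\beta(0)=\beta(1)=0$ and $\int_0^1\beta=1/\theta$. On the $i$th gap $(c,c')$ of any cell, put
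$$
\omega(t):=\beta\Big(\frac{t-c}{c'-c}\Big)x_i,
$$
and put $\omega:=0$ outside the gaps. Then $\omega$ is continuous and $1$-periodic. Its integral over the $n$ gaps with parent $J$ is $\theta^{-1}\eta|J|\,x$. Hence $\int_0^1\omega=x$, and
$$
\gamma(t):=tx-\int_0^t\omega
$$
is $1$-periodic. Moreover, $\|\dot\gamma(t)-x\|=\|\omega(t)\|\le2\varepsilon/3$.

Let $I$ be a nondegenerate compact interval. To compute $\int_I\omega$, divide the gaps meeting $I$ into three classes, according to their parent $J$.

(a) *$J\subset I$.* All $n$ gaps of such a parent lie in $I$, and the gaps of this class have total length at most $|I|$. Their contribution is $\alpha|I|x$ for some $\alpha\in[0,2]$.

(b) *$J\not\subset I$ and $|J|\le2(n+1)|I|$.* The interior of $J$ contains an endpoint of $I$, so there are at most two such parents in each generation. Cell lengths decrease by a factor of at least $2$ from one generation to the next. These parents therefore have total length at most $8(n+1)|I|$, and their gaps have total length at most $8(n+1)\eta|I|$. The contribution is $|I|\sum r_ix_i$ with $\sum|r_i|\le16(n+1)\eta$.

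(c) *$|J|>2(n+1)|I|$.* This class contains at most one gap. Indeed, suppose that it contains two, with parents $J$ and $J'$, where $|J'|\le|J|$. The second gap has a child of $J'$ on each side. The first gap misses these children, because either $J=J'$ or the first gap is disjoint from $J'$. Thus a child of $J'$ lies between the two gaps and is contained in $I$. Its length exceeds $|I|$, a contradiction. The contribution of this class is therefore $\alpha'|I|x_j$ for some $j$ and some $\alpha'\in[0,2]$.

It follows that the difference quotient of $\gamma$ over $I$ equals
$$
(1-\alpha)x-\sum_ir_ix_i-\alpha'x_j.
$$
By (3) and (5), its F-norm is at most $\|x\|+\varepsilon/3+2\varepsilon/3$. The case $s=0$ of (4) follows by continuity. $\square$

These curves allow us to prescribe all partial derivatives of a map approximately, while keeping the map itself as small as we wish.

**Lemma 4.** *Let $Q$ be a box, and let $v_0,\dots,v_d:Q\to N$ be continuous with $\|v_i\|_\infty\le\sigma$. Assume that $v_1,\dots,v_d$ vanish on $\Sigma$. For every $\varepsilon>0$, there is $u\in C^1(Q,N)$ which vanishes on $\Sigma$ and satisfies*
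$$
\|u\|_\infty\le\varepsilon,\qquad \|\partial_iu-v_i\|_\infty\le\varepsilon\quad(0\le i\le d),\qquad [u]\le m\sigma+\varepsilon.
$$

*Proof.* Put $\varepsilon':=\varepsilon/(3m)$. Choose a grid partition such that $\|v_i(p)-v_i(q)\|\le\varepsilon'$ for all $i$ whenever $\lambda_q(p)\ne0$. Let $\gamma_{iq}$ be given by Lemma 3 for $v_i(q)$ and $\varepsilon'$, with $\gamma_{iq}=0$ if $v_i(q)=0$. For a positive integer $l$, put $\delta:=(t_1-t_0)/l$ and
$$
u(p):=\delta\sum_{j=0}^d\sum_q\lambda_q(p)\,\gamma_{jq}\Big(\frac{p_j-t_0}{\delta}\Big).
$$
This map is continuously differentiable and takes its values in a finite-dimensional subspace independent of $l$.

Let $p\in\Sigma$. The terms with $j=0$ vanish at $p$, because $\gamma_{0q}$ vanishes on $\mathbb Z$. The other terms vanish because $\lambda_q(p)\neq0$ forces $q\in\Sigma$, and then $\gamma_{jq}=0$. Thus $u(p)=0$.

Writing $p':=p+s\mathbf e_i$, we have
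$$
\Delta_iu(p,s)=\sum_q\lambda_q(p)\,\Delta\gamma_{iq}\Big(\frac{p_i-t_0}{\delta},\frac s\delta\Big)+R_i(p,s),\tag{6}
$$
where
$$
R_i(p,s):=\delta\sum_{j,q}\Delta_i\lambda_q(p,s)\,\gamma_{jq}\Big(\frac{p'_j-t_0}{\delta}\Big).
$$
The values of $u/\delta$ and $R_i/\delta$ stay in a fixed bounded subset of a finite-dimensional space. For large $l$, we therefore have $\|u\|_\infty\le\varepsilon$ and $\|R_i\|_\infty\le\varepsilon/3$.

The sum in (6) has at most $m$ nonzero terms, so (4) gives $[u]\le m(\sigma+\varepsilon')+\varepsilon/3\le m\sigma+\varepsilon$. At $s=0$, each derivative $\dot\gamma_{iq}$ occurring with nonzero weight is within $2\varepsilon'$ of $v_i(p)$. Hence $\|\partial_iu(p)-v_i(p)\|\le2m\varepsilon'+\varepsilon/3=\varepsilon$. $\square$

We can now prove the main result of this section. It requires no compactness, boundedness, or Lipschitz condition on the dynamics.

**Theorem 5.** *Let $X=\mathbb R^d\times N$, where $N$ is an F-space with trivial dual. Let $Q=[t_0,t_1]\times A$ be a box, $D$ a relatively open subset of $Q\times N$, and $G:D\rightrightarrows X$ an l.s.c. mapping with nonempty closed convex values. Let $w:[t_0,t_1]\to N$ be continuous, with $(t,a,w(t))\in D$ for all $(t,a)\in Q$.*

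*For every $\varepsilon>0$, there are $\zeta\in C^1(Q,N)$ with graph in $D$ and a continuous $b:Q\to\mathbb R^d$ such that:*

1. *$\|\zeta(t,a)-w(t)\|\le\varepsilon$ on $Q$, and $\zeta(t,a)=w(t)$ on $\Sigma$;*
2. *$\partial_1\zeta=\dots=\partial_d\zeta=0$;*
3. *$(b(p),\partial_0\zeta(p))\in G(p,\zeta(p))$ for every $p\in Q$.*

*Consequently, if $a(\cdot)$ solves $\dot a=b(t,a)$ on a compact interval and has its graph in $Q$, then*
$$
y(t):=\big(a(t),\zeta(t,a(t))\big)\tag{7}
$$
*is a $C^1$ solution of $\dot y\in G(t,y)$.*

*Proof.* Put $\rho(p,z,v):=\operatorname{dist}(v,G(p,z))$. For each $\sigma>0$, the set
$$
W_\sigma:=\{(p,z,v)\in D\times X:\rho(p,z,v)<\sigma\}
$$
is open in $Q\times N\times X$. Suppose that $\zeta:Q\to N$ and $V:Q\to X$ are continuous and that $(p,\zeta(p),V(p))\in W_\sigma$ for all $p$. By compactness, there is $r>0$ such that, for all $p\in Q$,
$$
\|z-\zeta(p)\|\le r,\quad\|v-V(p)\|\le r\quad\Longrightarrow\quad(p,z,v)\in W_\sigma.\tag{8}
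$$
We call such an $r$ a *margin* for $(\zeta,V,\sigma)$.

A pair $(\zeta,b)\in C^1(Q,N)\times C(Q,\mathbb R^d)$ will be called a *$\sigma$-solution* if:

- $\zeta(t,a)=w(t)$ on $\Sigma$;
- $\|\partial_i\zeta\|_\infty<\sigma$ for $1\le i\le d$;
- $(p,\zeta(p),V(p))\in W_\sigma$ for all $p$, where $V:=(b,\partial_0\zeta)$.

*Step 1: improvement.* Let $(\zeta,b)$ be a $\sigma$-solution, and let $\tau,\kappa>0$. We claim that there is a $\tau$-solution $(\zeta',b')$ with
$$
\|\zeta'-\zeta\|_\infty\le\kappa,\qquad[\zeta'-\zeta]\le(m^2+1)\sigma,\qquad\|b'-b\|_\infty\le m\sigma.\tag{9}
$$

For $\xi\in X$ with $\|\xi\|<\sigma$, consider the relatively open set
$$
O_\xi:=\{p\in Q:\rho(p,\zeta(p),V(p)+\xi)<\tau/m\}.
$$
These sets cover $Q$, since for each $p$ there is such a $\xi$ with $V(p)+\xi\in G(p,\zeta(p))$. Using a Lebesgue number, choose a grid partition and vectors $\xi_q$ with $\|\xi_q\|<\sigma$ and $\{\lambda_q\ne0\}\subset O_{\xi_q}$. Define
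$$
\Xi:=\sum_q\lambda_q\xi_q=(c,v_0):Q\to\mathbb R^d\times N.
$$
Then $\|\Xi\|_\infty\le m\sigma$.

Fix $p$. For each of the at most $m$ indices with $\lambda_q(p)\ne0$, choose a point of $G(p,\zeta(p))$ at distance less than $\tau/m$ from $V(p)+\xi_q$. The convex combination of these points with weights $\lambda_q(p)$ belongs to $G(p,\zeta(p))$. By (3),
$$
\rho(p,\zeta(p),V(p)+\Xi(p))<\tau.
$$
Let $r$ be a margin for $(\zeta,V+\Xi,\tau)$.

Put $v_i:=-\partial_i\zeta$ for $1\le i\le d$. These maps vanish on $\Sigma$, because $\zeta$ is constant on each of its two faces. Apply Lemma 4 to $v_0,\dots,v_d$, with the bound $m\sigma$ and with a tolerance smaller than $\min\{r,\tau,\kappa,\sigma\}$. With the resulting $u$, put $\zeta':=\zeta+u$ and $b':=b+c$. Then
$$
(b',\partial_0\zeta')-(V+\Xi)=(0,\partial_0u-v_0),\qquad \partial_i\zeta'=\partial_iu-v_i\quad(i\ge1).
$$
By (8), $(\zeta',b')$ is a $\tau$-solution. The estimates (9) follow from Lemma 4 and the bound on $\Xi$.

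*Step 2: iteration.* For a sufficiently fine grid partition, the map $\zeta_0(p):=\sum_q\lambda_q(p)w(q_0)$ is uniformly within $\varepsilon/2$ of $w$ and has its graph in $D$. It equals $w$ on $\Sigma$. Put $b_0:=0$. A finite upper semicontinuous function on $Q$ is bounded above, so $(\zeta_0,b_0)$ is a $\sigma_0$-solution for some $\sigma_0>0$.

Put $\sigma_k:=2^{-k}\sigma_0$. Given a $\sigma_k$-solution $(\zeta_k,b_k)$, put $V_k:=(b_k,\partial_0\zeta_k)$ and choose a margin $r_k$ for $(\zeta_k,V_k,\sigma_k)$. We require $r_0\le\varepsilon/2$ and $r_k\le r_{k-1}/2$ for $k\geq1$. Step 1, with $\tau=\sigma_{k+1}$ and $\kappa=r_k/2$, gives $(\zeta_{k+1},b_{k+1})$.

By (9) and Lemma 1, $\zeta_k$ converges to some $\zeta\in C^1(Q,N)$ together with its partial derivatives, and $b_k$ converges uniformly to a continuous $b$. Furthermore,
$$
\|\zeta-\zeta_k\|_\infty\le\sum_{j\ge k}r_j/2\le r_k.
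$$
Assertions (1) and (2) follow. By (8), the graph of $\zeta$ lies in $D$, and
$$
\operatorname{dist}\big(V_k(p),G(p,\zeta(p))\big)<\sigma_k\qquad\text{for all }k\text{ and }p.
$$
Since $G(p,\zeta(p))$ is closed, letting $k\to\infty$ proves (3).

Finally, Lemma 1 and assertion (2) show that the curve (7) is of class $C^1$, with derivative $(b,\partial_0\zeta)(t,a(t))$. It is a solution by (3). $\square$

**Corollary 6.** *Let $X$ be an F-space with finite-dimensional dual, $D\subset\mathbb R\times X$ an open set, and $G:D\rightrightarrows X$ an l.s.c. mapping with nonempty closed convex values. For every $(t_0,y_0)\in D$, the problem $\dot y\in G(t,y)$, $y(t_0)=y_0$, has a $C^1$ solution on $[t_0,t_0+\tau]$ for some $\tau>0$.*

*Proof.* By Lemma 2, write $X=\mathbb R^d\times N$ and $y_0=(a_0,z_0)$. Choose a box $Q=[t_0,t_1]\times A$ with $a_0\in\operatorname{int}A$ and $Q\times\{z_0\}\subset D$. Apply Theorem 5 on $D\cap(Q\times N)$ with $w\equiv z_0$. The classical Peano theorem gives a local solution of $\dot a=b(t,a)$, $a(t_0)=a_0$. Then (7) is the required solution. $\square$

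For $d=0$, Theorem 5 gives a global statement.

**Corollary 7.** *Let $X$ be an F-space with trivial dual, $I=[t_0,t_1]$, and $D$ a relatively open subset of $I\times X$. Let $G:D\rightrightarrows X$ be l.s.c. with nonempty closed convex values. Every continuous curve $w:I\to X$ with graph in $D$ is a uniform limit of $C^1$ solutions of*
$$
\dot y(t)\in G(t,y(t)),\qquad y(t_0)=w(t_0),\quad y(t_1)=w(t_1).
$$

Taking $G=\{0\}$ recovers Kalton's theorem on curves with zero derivative [12]. Taking $G(t,y)=\{f(t)\}$ extends his theorem on primitives [14] from quasi-Banach spaces to all F-spaces with trivial dual, including $L_0[0,1]$.

## 4. Spaces with Infinite-Dimensional Dual

The counterexample in [10] is lifted from a quotient space by the Bartle–Graves theorem, whose proof uses local convexity. We work directly in $X$. We use the Josefson–Nissenzweig theorem [18, Chapter XII]: *the dual of every infinite-dimensional Banach space contains a weak\*-null sequence of functionals of norm one.*

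**Lemma 8.** *Let $X$ be an F-space with infinite-dimensional dual. There are $e_{k,n}\in X$ and $\varphi_{k,n}\in X^*$, $k,n\ge1$, such that:*

1. *$\|e_{k,n}\|\le2^{-k}$;*
2. *$\lim_{n\to\infty}\varphi_{k,n}(x)=0$ for every $k$ and every $x\in X$;*
3. *$\varphi_{k,n}(e_{k,n})=1$, $\varphi_{k,n}(e_{k,l})\ge0$ for all $l$, and $\varphi_{k,n}(e_{j,l})=0$ whenever $j\ne k$.*

*Proof.* For $r>0$, let $E_r$ be the space of those $\varphi\in X^*$ for which $|\varphi|_r:=\sup_{B_r}|\varphi|<\infty$. If $q_r$ is the gauge of $\operatorname{co}B_r$, then $E_r$ is the dual of the normed space $X/\ker q_r$, and hence is a Banach space. The spaces $E_r$ increase as $r$ decreases, and their union is $X^*$.

*Case 1: $E_R=X^*$ for some $R>0$.* By the open mapping theorem, each norm $|\cdot|_r$ with $r\le R$ is equivalent to $|\cdot|_R$. Apply the Josefson–Nissenzweig theorem to the completion of $X/\ker q_R$. It gives functionals $\psi_l$ with $|\psi_l|_R=1$ which tend to zero pointwise on $X$. Put $r_k:=\min\{R,2^{-k}/3\}$, and choose $\kappa_k>0$ such that $|\psi_l|_{r_k}>2\kappa_k$ for all $l$.

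Enumerate the pairs $(k,n)$ in a sequence. We construct a biorthogonal system by induction. At the pair $(k,n)$, let
$$
Px:=\sum\varphi_{j,i}(x)e_{j,i},
$$
where the sum is over the finitely many earlier pairs. This is a continuous projection.

Choose $v_l\in B_{r_k}$ with $\psi_l(v_l)>2\kappa_k$. The sequence $(Pv_l)$ is bounded in a finite-dimensional space, so it converges along an infinite set $\Lambda$. Fix $l'\in\Lambda$ such that $\|P(v_l-v_{l'})\|\le r_k$ for all large $l\in\Lambda$. For such $l$, put
$$
e:=(\mathrm{Id}-P)(v_l-v_{l'}),\qquad\psi:=\psi_l\circ(\mathrm{Id}-P).
$$
Then $\|e\|\le3r_k\le2^{-k}$. The earlier functionals vanish at $e$, and $\psi$ vanishes at the earlier vectors. As $l\to\infty$ in $\Lambda$, the three quantities
$$
\psi_l(v_{l'}),\qquad\psi_l(P(v_l-v_{l'})),\qquad|\psi_l\circ P|_R
$$
tend to zero. We can therefore choose $l\ge n$ so that $\psi(e)=\psi_l(e)\ge\kappa_k$ and $|\psi-\psi_l|_R\le1/n$.

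Set $e_{k,n}:=e$ and $\varphi_{k,n}:=\psi/\psi(e)$. This gives (1) and (3). Assertion (2) follows from $l\ge n$ and
$$
|\varphi_{k,n}(x)|\le\kappa_k^{-1}\big(|\psi_l(x)|+q_R(x)/n\big).
$$

*Case 2: $E_r\ne X^*$ for every $r>0$.* Here we adapt Eidelheit's argument [19]. Choose inductively decreasing radii $r_i\le2^{-i-2}$ and functionals $\psi_i\in X^*$ such that $\psi_i$ is unbounded on $B_{r_i}$ and bounded on $B_{r_{i+1}}$. These functionals are linearly independent.

For every $i$ and every $s\in\mathbb R$, there is $x\in X$ with
$$
\|x\|\le2r_i,\qquad\psi_i(x)=s,\qquad\psi_j(x)=0\quad(j<i).\tag{10}
$$
To see this, take $v_l\in B_{r_i}$ with $\psi_i(v_l)\to\infty$, and put $v'_l:=sv_l/\psi_i(v_l)$. For large $l$, we have $v'_l\in B_{r_i}$ and $\psi_i(v'_l)=s$. Also, $\psi_j(v'_l)\to0$ for $j<i$. If $h_1,\dots,h_i$ are vectors biorthogonal to $\psi_1,\dots,\psi_i$, then $x:=v'_l-\sum_{j<i}\psi_j(v'_l)h_j$ satisfies (10) for large $l$.

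Fix $k$ and $n$. Use (10) successively for $i=k,k+1,\dots$ to choose $x_i$ with
$$
\psi_k(x_k)=n,\qquad\psi_i(x_i)=-\psi_i(x_k+\dots+x_{i-1})\quad(i>k).
$$
The series $e_{k,n}:=\sum_{i\ge k}x_i$ converges, and $\|e_{k,n}\|\le2^{-k}$. Moreover, $\psi_k(e_{k,n})=n$ and $\psi_j(e_{k,n})=0$ for $j\ne k$. The functionals $\varphi_{k,n}:=\psi_k/n$ satisfy (2) and (3). $\square$

**Theorem 9.** *Let $X$ be an F-space with infinite-dimensional dual. There is a continuous $F:X\to X$ such that $\dot y=F(y)$ has no solution on any nondegenerate interval.*

*Proof.* We first construct a time-dependent field with no solutions. Take the system of Lemma 8. Let $\Gamma_k:[1,\infty)\to X$ be affine between consecutive integers, with $\Gamma_k(n)=e_{k,n}$. Then $\|\Gamma_k(s)\|\le2^{1-k}$ for all $s$.

Let $\beta:\mathbb R\to[0,1]$ be a nonzero continuous $1$-periodic function which vanishes outside $\mathbb Z+[1/3,1/2]$. The function $\beta_k(t):=\beta(2^kt)$ vanishes outside the intervals
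$$
J_{k,l}:=2^{-k}[l+1/3,\ l+1/2],\qquad l\in\mathbb Z,
$$
and has the same integral $c_k>0$ over each of them. The intervals $J_{k+1,2l+1}$ and $J_{k+1,2l+2}$ lie strictly between $J_{k,l}$ and $J_{k,l+1}$. In particular, $\beta_{k+1}$ vanishes on every $J_{k,l}$.

Choose a continuous $\chi:[0,\infty)\to[0,1]$ which equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Define
$$
\nu_k(x):=1+\sup_{n\ge1}\ n\,\chi\big(4|\varphi_{k,n}(x)|/c_k\big).
$$
For fixed $k$, the sequence $(\varphi_{k,n})_n$ is pointwise null, and it is equicontinuous by the Banach–Steinhaus theorem. Thus each point has a neighborhood on which all but finitely many terms of the supremum vanish. Hence $\nu_k$ is finite and continuous. By its definition,
$$
|\varphi_{k,n}(x)|\ge c_k/4\quad\Longrightarrow\quad\nu_k(x)\ge n+1.\tag{11}
$$
The series
$$
f(t,x):=\sum_{k\ge1}\beta_k(t)\,\Gamma_k(\nu_{k+1}(x))
$$
converges uniformly, so $f$ is continuous on $\mathbb R\times X$.

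Suppose that $y$ solves $\dot y=f(t,y)$ on a nondegenerate interval $I$. By Lemma 8(3),
$$
\frac{d}{dt}\varphi_{k,n}(y(t))=\beta_k(t)\,\varphi_{k,n}\big(\Gamma_k(\nu_{k+1}(y(t)))\big)\ge0.\tag{12}
$$
On an interval $J_{k,l}\subset I$, all the functions $\varphi_{k+1,n}\circ y$ are constant. Therefore $\nu_{k+1}\circ y$ has a constant finite value there, which we denote by $s_{k,l}$.

We claim that, for every integer $j\ge1$,
$$
\max\{s_{k,l},s_{k,l+1}\}\ge j\qquad\text{whenever }J_{k,l}\cup J_{k,l+1}\subset I.\tag{13}
$$
This is clear for $j=1$. Assume it for $j$ and all admissible $k,l$, and fix an admissible pair $k,l$. By the induction hypothesis, there is $i\in\{2l+1,2l+2\}$ with $s_{k+1,i}\ge j$. Let $n$ be an integer nearest to $s_{k+1,i}$. Then $n\ge j$, and Lemma 8(3) gives
$$
\varphi_{k+1,n}\big(\Gamma_{k+1}(s_{k+1,i})\big)\ge1/2.
$$
By (12), the nondecreasing function $\varphi_{k+1,n}\circ y$ increases by at least $c_{k+1}/2$ on $J_{k+1,i}$. Its constant values on $J_{k,l}$ and $J_{k,l+1}$ therefore differ by at least $c_{k+1}/2$. One of them has absolute value at least $c_{k+1}/4$. By (11), $\max\{s_{k,l},s_{k,l+1}\}\ge n+1\ge j+1$. This proves (13).

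For large $k$, the interval $I$ contains $J_{k,l}\cup J_{k,l+1}$ for some $l$. Then (13) contradicts the finiteness of $s_{k,l}$ and $s_{k,l+1}$. Thus $\dot y=f(t,y)$ has no solution.

To remove the time dependence, we use the device of [9] and [10, Lemma 3]. Since $X^*\ne\{0\}$, we can write $X=\mathbb R\times H$, where $H$ is a closed hyperplane. The dual of $H$ is infinite-dimensional, so the construction above gives a continuous $f:\mathbb R\times H\to H$ with no solutions. Put $F(s,x):=(1,f(s,x))$. The second component of a solution of $\dot y=F(y)$ would solve $\dot x=f(t,x)$ after a translation of time, which is impossible. $\square$

Combining the two sections gives the characterization.

**Theorem 10.** *For a real F-space $X$, the following assertions are equivalent.*

1. *$X^*$ is finite-dimensional.*
2. *For every open $D\subset\mathbb R\times X$, every l.s.c. mapping $G:D\rightrightarrows X$ with nonempty closed convex values, and every $(t_0,y_0)\in D$, the problem $\dot y\in G(t,y)$, $y(t_0)=y_0$, has a $C^1$ solution on $[t_0,t_0+\tau]$ for some $\tau>0$.*
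3. *For every continuous $f:\mathbb R\times X\to X$ and every $(t_0,y_0)$, the problem $\dot y=f(t,y)$, $y(t_0)=y_0$, has a solution on an open interval containing $t_0$.*
4. *For every continuous $f:X\to X$, the equation $\dot y=f(y)$ has a solution on some nondegenerate interval.*

*Proof.* Corollary 6 gives (1)$\Rightarrow$(2). For (2)$\Rightarrow$(3), apply (2) to $f$ and to $(t,y)\mapsto-f(2t_0-t,y)$, reverse the second solution, and join the two at $t_0$. Both one-sided derivatives there equal $f(t_0,y_0)$. The implication (3)$\Rightarrow$(4) is immediate, and (4)$\Rightarrow$(1) follows from Theorem 9. $\square$

**Corollary 11.** *Let $\mu$ be a finite measure and $0\le p<1$. Peano's theorem holds in $L_p(\mu)$ if and only if $\mu$ has only finitely many atoms, up to null sets.*

*Proof.* The space is the direct sum of its atomic and nonatomic parts. The latter has trivial dual [2, 17]. The evaluations at distinct atoms are linearly independent continuous functionals, and the atomic part is finite-dimensional when there are finitely many atoms. Apply Theorem 10. $\square$

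## 5. Application: Minimal Time Functions in F-Spaces

Let $U$ be a nonempty metric space, $f:X\times U\to X$ a continuous map, and $M:E\rightrightarrows X$ a set-valued mapping. Consider the control system
$$
\dot y(t)=f(y(t),u(t)),\qquad u\in C([0,T],U).\tag{14}
$$
Its minimal time function is
$$
\Theta_{M,f}(x,y_0):=\inf\{T>0:\text{some solution of (14) has }y(0)=y_0,\ y(T)\in M(x)\}.
$$
If $X^*=\{0\}$, Corollary 7 gives $\Theta_{M,f}(x,y_0)=0$ whenever $M(x)\neq\emptyset$, whatever $f$ may be. If $X^*$ is infinite-dimensional, Theorem 9 gives an $f$ for which $\Theta_{M,f}\equiv+\infty$ for every $M$.

Assume from now on that $\dim X^*=d<\infty$. Write $X=\mathbb R^d\times N$ as in Lemma 2, let $\pi$ be the projection onto $\mathbb R^d$, and write $f=(g,h)$. We associate with (14) the finite-dimensional system
$$
\dot a(t)=g(a(t),z(t),u(t)),\qquad(z,u)\in C([0,T],N\times U),\tag{15}
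$$
in which $z$ is an additional control. Its minimal time function for the target $\pi M(x)$ is denoted by $\Theta_{\pi M,g}$.

**Theorem 12.** *Assume that there is $C>0$ such that, for all $a,a',z,u$,*
$$
|g(a,z,u)|\le C(1+|a|),\qquad|g(a,z,u)-g(a',z,u)|\le C|a-a'|.
$$
*If $M(x)$ is open, then*
$$
\Theta_{M,f}(x,y_0)=\Theta_{\pi M,g}(x,\pi y_0)\qquad\text{for every }y_0\in X.
$$
*In particular, the minimal time depends neither on $h$ nor on the $N$-component of $y_0$.*

*Proof.* A solution $(a,z)$ of (14) gives a solution of (15), which proves the inequality $\ge$.

Conversely, write $y_0=(a_0,z_0)$, and let $(a,z,u)$ satisfy (15) on $[0,T]$ with $a(0)=a_0$ and $a(T)\in\pi M(x)$. Choose $z_1$ with $(a(T),z_1)\in M(x)$. For $0<\delta<T/2$, put
$$
w_\delta(t):=z(t)+\Big(1-\frac t\delta\Big)^+(z_0-z(0))+\Big(1-\frac{T-t}\delta\Big)^+(z_1-z(T)).
$$
This curve joins $z_0$ to $z_1$ and equals $z$ on $[\delta,T-\delta]$.

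Let $A$ be a cube whose interior contains the closed ball of radius $(1+|a_0|)e^{CT}$ about $0$. Apply Theorem 5 on $[0,T]\times A$ with $G(t,y)=\{f(y,u(t))\}$, $w=w_\delta$, and $\varepsilon=\delta$. The resulting field satisfies $|b(t,a)|\le C(1+|a|)$. By Peano's theorem and Gronwall's inequality, $\dot a=b(t,a)$ has a solution starting at $a_0$ which stays in $A$ on all of $[0,T]$. Formula (7) gives a solution $(a_\delta,z_\delta)$ of (14) starting at $y_0$, with
$$
z_\delta(T)=z_1,\qquad\|z_\delta-w_\delta\|_\infty\le\delta.
$$
Thus $z_\delta(t)\to z(t)$ for each $t\in(0,T)$ as $\delta\to0$. Gronwall's inequality and dominated convergence give
$$
|a_\delta(T)-a(T)|\le e^{CT}\int_0^T\big|g(a(t),z_\delta(t),u(t))-g(a(t),z(t),u(t))\big|\,dt\longrightarrow0.
$$
Since $M(x)$ is open, $(a_\delta(T),z_1)\in M(x)$ for small $\delta$. Hence $\Theta_{M,f}(x,y_0)\le T$. $\square$

For example, consider $\dot a=\min\{1,\|z\|\}$, $\dot z=0$ in $\mathbb R\times L_p[0,1]$, with target $\{a>1\}$. The origin is an equilibrium. The minimal time from it is $+\infty$ for $p\ge1$, and it is $1$ for $0<p<1$.

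We finish with the constant dynamics of [1]. Write $\Theta_{M,\Omega}$ for the minimal time function when $U=\Omega$ and $f(y,u)=u$. In this case the target need not be open, and only the part of Corollary 7 due to Kalton [12] is needed.

**Proposition 13.** *Let $X=\mathbb R^d\times N$ as above, and let $\Omega\subset X$ be convex with $0\in\Omega$. For every $M:E\rightrightarrows X$,*
$$
\Theta_{M,\Omega}(x,y_0)=\mathcal T_{\pi M,\pi\Omega}(x,\pi y_0).
$$

*Proof.* Suppose that a solution reaches $M(x)$ at time $T$. Then $T^{-1}(\pi y(T)-\pi y_0)$ is the mean of a continuous function with values in the finite-dimensional convex set $\pi\Omega$, so it belongs to $\pi\Omega$. This proves the inequality $\ge$.

Conversely, let $T>\mathcal T_{\pi M,\pi\Omega}(x,\pi y_0)$. The sets $t\Omega$ increase with $t$, so there are $v\in\Omega$ and $z\in N$ with $y_0+Tv+(0,z)\in M(x)$. Corollary 7 gives $\zeta\in C^1([0,T],N)$ with $\dot\zeta=0$, $\zeta(0)=0$, and $\zeta(T)=z$. The curve $y_0+tv+(0,\zeta(t))$ has constant velocity $v$ and reaches $M(x)$ at time $T$. $\square$

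Under these assumptions, the control interpretation of (1) thus becomes correct once the target, the velocities, and the initial point are projected onto $\mathbb R^d$. The choice $M(x)=\Omega=\{0\}$ shows that the projection cannot be omitted unless $N=\{0\}$.

## References

[1] M. Bounkhel, "Subdifferential properties of minimal time functions associated with set-valued mappings with closed convex graphs in Hausdorff topological vector spaces," *Journal of Function Spaces and Applications*, 2013.

[2] S. Rolewicz, *Metric Linear Spaces*, PWN, Warsaw, 1985.

[3] J. Dieudonné, "Deux exemples singuliers d'équations différentielles," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 12B, pp. 38–40, 1950.

[4] A. N. Godunov, "Peano's theorem in Banach spaces," *Functional Analysis and Its Applications*, vol. 9, pp. 53–55, 1975.

[5] K. Astala, "On Peano's theorem in locally convex spaces," *Studia Mathematica*, vol. 73, pp. 213–223, 1982.

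[6] S. G. Lobanov, "Peano's theorem is false for any infinite-dimensional Fréchet space," *Russian Academy of Sciences. Sbornik. Mathematics*, vol. 78, pp. 211–214, 1994.

[7] S. A. Shkarin, "Peano's theorem fails for infinite-dimensional Fréchet spaces," *Functional Analysis and Its Applications*, vol. 27, 1993.

[8] A. N. Godunov, "Peano's theorem in an infinite-dimensional Hilbert space is false even in a weakened formulation," *Mathematical Notes*, vol. 15, pp. 273–279, 1974.

[9] S. A. Shkarin, "On Osgood theorem in Banach spaces," *Mathematische Nachrichten*, vol. 257, pp. 87–98, 2003.

[10] P. Hájek and M. Johanis, "On Peano's theorem in Banach spaces," *Journal of Differential Equations*, vol. 249, pp. 3342–3351, 2010.

[11] S. A. Shkarin, "On weak and strong Peano theorems," *Russian Journal of Mathematical Physics*, vol. 11, no. 1, pp. 77–80, 2004.

[12] N. J. Kalton, "Curves with zero derivative in F-spaces," *Glasgow Mathematical Journal*, vol. 22, pp. 19–29, 1981.

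[13] M. M. Popov, "On integrability in F-spaces," *Studia Mathematica*, vol. 110, pp. 205–220, 1994.

[14] N. J. Kalton, "The existence of primitives for continuous functions in a quasi-Banach space," arXiv:math/9408206, 1994.

[15] M. Gromov, *Partial Differential Relations*, Springer, Berlin, 1986.

[16] E. Michael, "Continuous selections. II," *Annals of Mathematics*, vol. 64, pp. 562–580, 1956.

[17] N. J. Kalton, N. T. Peck, and J. W. Roberts, *An F-Space Sampler*, London Mathematical Society Lecture Note Series 89, Cambridge University Press, 1984.

[18] J. Diestel, *Sequences and Series in Banach Spaces*, Springer, New York, 1984.

[19] M. Eidelheit, "Zur Theorie der Systeme linearer Gleichungen," *Studia Mathematica*, vol. 6, pp. 139–148, 1936.
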